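\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\title{\textbf{The Optimal Adaptive Rate in Multitask Learning}\\
\vspace{0.25em}
\large Matching Bounds for Sources of Unknown Coverage, Noise, and Relevance}
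\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is often trained on many sources that share an optimal predictor but differ in quality. Hanneke and Kpotufe determined the minimax rate of this problem when the ranking of the sources is known, and showed that this rate can be unattainable when it is not. The best rate that \emph{can} be attained from the data alone has remained open.

We determine that rate up to logarithmic factors, for any number $N$ of sources, any common sample size $n\ge2$, any Bernstein noise exponent $\beta\in(0,1)$, and any profile of transfer exponents in $[1,\infty]$. As in Dhama's analysis of card payment networks, the value of a source is the probability of a usable observation times the squared strength of its label. When source quality is hidden, strengths are averaged over sources that look alike before they are squared. Weak sources can then conceal better ones, which conceal better ones in turn. We find the extremal cascade of this kind and give one learner that matches it for every VC class, without knowing any distributional parameter.

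The rate has three notable features. First, a small group of $t$ relevant sources is worth only $t^\beta$ sources of known relevance. Second, the price of adaptation is polynomial in $N$, however large $n$ is. Third, the no-free-lunch theorem of Hanneke and Kpotufe, proved for $n<2/\beta-1$, extends to every $n$, and we identify the exact exponent of the number of relevant sources at which it stops holding.
\end{abstract}

\section{Introduction}

A payment network learns from the labels of many issuers, and a medical consortium from the records of many hospitals. Even when one classifier is best for all contributors, their data are unequally useful. Three impairments stand between the learner and that classifier:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Limited coverage:} a source may seldom produce an example on which two candidate classifiers differ;
\item \textbf{Label noise:} when it does, the label may barely favor the better candidate;
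\item \textbf{Hidden ranking:} the learner is not told which sources are the informative ones.
\end{enumerate}

Dhama~\cite{dhama} proposes to score a card issuer by multiplying its observation probabilities with the squared signal strength of its label channel. He argues that variation of this score across issuers is itself an obstacle, which an adversary can exploit. We study similar variation in the multitask model of Hanneke and Kpotufe~\cite{hk22}, where we answer the following question:

\begin{quote}
\emph{How fast can the target risk decrease when the learner must judge the quality of its sources from their samples alone?}
\end{quote}

\subsection{Why impossibility results are not enough}

Suppose that $t$ of the $N$ sources are as relevant as the target, and that nothing is promised about the relevance of the others. An oracle that knows the relevant sources achieves excess risk of order $(nt)^{-1/(2-\beta)}$, up to logarithms. Earlier work shows that oracle rates cannot always be matched, using either very small sources~\cite{hk22} or extremely many of them~\cite{hx26}. These results do not say how much is lost, which procedure loses least, or whether anything is lost when $N$ is moderate. Those questions require matching bounds over the whole range of $n$, $N$, and $t$.

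\subsection{Main contributions}

\paragraph{1. A lower bound for every profile.}
We define an explicit rate and show that no learner improves on it by more than a factor of order $\log^3(eN)$. This holds even if the learner knows the list of transfer exponents and lacks only their assignment to sources.

\paragraph{2. A learner that attains it.}
One procedure achieves this rate, up to logarithmic factors, for all profiles and noise exponents at once. It pools sources according to how often two candidates disagree on their unlabeled examples.

\paragraph{3. The price of adaptation.}
For every $n$, adaptation can cost a factor $N^{(1-\beta)/(4-2\beta)}$, up to logarithms in $N$. It therefore fails even when $N$ grows far more slowly than $n$.

\paragraph{4. A sharp no-free-lunch threshold.}
For each fixed $n$ we find a positive exponent $g(n)/2$ such that order $N^{g(n)/2}$ relevant sources can be useless, while any larger power of $N$ guarantees polynomially small risk.

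\subsection{Roadmap}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:small} treats sources of fixed size. Sections~\ref{sec:implications}--\ref{sec:conclusion} cover consequences and scope. Three auxiliary lemmas are proved in the appendix.

\section{Related Work}
\label{sec:related}

\paragraph{Multitask learning and adaptation.}
Transfer exponents were introduced in~\cite{hk19}, and our model is that of~\cite{hk22} with equal source sizes. The latter paper finds the oracle minimax rate and attains it, given the ranking, by intersecting confidence sets. It shows that pooling all the data is nearly optimal when $\beta=1$, or when a constant fraction of the data is relevant. It also proves that for $\beta<1$ and $n<2/\beta-1$, a learner without the ranking may gain nothing from the sources. Hanneke and Xu~\cite{hx26} show that the oracle rate remains unattainable for arbitrarily large $n$, using a number of sources that is superpolynomial in $n$, and raise the question of optimal adaptive rates. We borrow from~\cite{hk22} the two-point distributions, the observation that many noisy sources can imitate a few clean ones, the intersection of confidence sets, and the analysis of the full pool.

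\paragraph{Data of known quality.}
Sources with different, known degrees of corruption are studied in~\cite{ckw,vrw,clc}. Dhama~\cite{dhama} combines delay, censorship, and corruption into a multiplicative index for each issuer. That index has an analogue in our setting, and his emphasis on heterogeneity motivates our choice of problem. We do not rely on the regret bounds stated there.

\paragraph{Signals at unknown positions.}
That about $\sqrt N$ signals of unit size can hide among $N$ noise variables is classical in sparse mixture detection~\cite{ingster,dj}, and Lemma~\ref{lem:equal} uses the second-moment method of that literature. Mean estimation with unknown, unequal variances~\cite{cdkl,cv} poses a related problem of exploiting good observations that cannot be identified.

\paragraph{Positioning of this paper.}
To our knowledge, matching adaptive bounds were not previously known for general profiles with $0<\beta<1$. The new ingredients are a cascade of many noise levels, pools that depend on the classifiers being compared, and a convexity argument showing that no network conceals more than the cascade does.

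\section{The Multitask Problem Under Hidden Source Quality}
\label{sec:model}

\subsection{Sources, target, and excess risk}

A \emph{network} consists of source distributions $P_1,\dots,P_N$ and a target distribution $D$ on $\mathcal X\times\{-1,1\}$. The learner receives $n\ge2$ examples from each source and $n_D\ge0$ from the target. All examples are independent, and the learner knows the origin of each. Put $\bar n=nN+n_D$. For a class $\cH$ of classifiers, the excess risk under $P$ is
\[
\cE_P(h)=P(h(X)\ne Y)-\inf_{h'\in\cH}P(h'(X)\ne Y).
\]
Throughout, one classifier $h^\star\in\cH$ attains this infimum for all sources and for the target.

\subsection{Impairments I and II: Limited coverage and label noise}

\begin{definition}[Coverage and strength]
For a distribution $P$ and a candidate $h$, the \emph{coverage} is $p=P(h\ne h^\star)$. When $p>0$, the \emph{strength} is $s=\cE_P(h)/p\in[0,1]$.
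\end{definition}

An example separates $h$ from $h^\star$ with probability $p$, and then favors $h^\star$ with probability $(1+s)/2$.

\subsection{Impairment III: Hidden ranking}

Fix a constant $B\ge2$.

\begin{definition}[Transfer exponent]
A source $P$ has transfer exponent $\rho\in[1,\infty]$ if $\cE_D(h)\le B\,\cE_P(h)^{1/\rho}$ for all $h\in\cH$. We set $v^{1/\infty}=1$, so an infinite exponent promises nothing.
\end{definition}

A \emph{profile} is a sorted list $\boldsymbol\rho=(\rho_1\le\dots\le\rho_N)$ of exponents. It does not say which source has which exponent. We write $\boldsymbol\rho^{(t)}$ for the profile with $t$ entries equal to $1$ and the others infinite.

\subsection{Effective information}

The analogue of the index in~\cite{dhama} is $nps^2$. For $T$ sources of equal coverage, an oracle can use the sum $np\sum_i s_i^2$. Lemma~\ref{lem:equal} shows that if the strengths are assigned at random and no source is decisive alone, the available information is at most of order
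\[
np\,T\Big(\frac1T\sum_i s_i\Big)^2 .
\]
The Jensen gap between these two expressions is the origin of the price of adaptation.

\section{Main Result: The Minimax Rate Without a Ranking}
\label{sec:main}

\subsection{Regularity assumptions}

\begin{assumption}[Hypothesis class]
The class $\cH$ has at least three members and finite VC dimension $d$. It satisfies the usual measurability conditions; countability suffices.
\end{assumption}

\begin{assumption}[Bernstein condition]
\label{as:bern}
For a fixed $\beta\in(0,1)$, every $P\in\{P_1,\dots,P_N,D\}$ satisfies $P(h\ne h^\star)\le B\,\cE_P(h)^\beta$ for all $h\in\cH$.
\end{assumption}

Let $\cM(\boldsymbol\rho)$ be the set of such networks whose sources, in some order, have exponents $\rho_1,\dots,\rho_N$. Define
\[
\cR(\boldsymbol\rho)=\inf_{\hat h}\ \sup_{\cM(\boldsymbol\rho)}\ \E\,\cE_D(\hat h).
\]
The infimum includes randomized and improper learners that know $\boldsymbol\rho$, $\beta$, and $B$. The positive constants $c,C$ depend only on $\beta$ and $B$ and may change between occurrences. We write
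\[
\kappa=\frac{1-\beta}{\beta},\qquad\text{so that}\qquad
1+\kappa=\frac1\beta,\qquad \frac{1+\kappa}{1+2\kappa}=\frac1{2-\beta}.
\]

\subsection{Matching bounds}

The rate involves one auxiliary function. Call the points $0,\,1+\kappa,\,2+\kappa,\dots$ \emph{knots}.

\begin{lemma}[The cascade exponent]
\label{lem:g}
There is a unique continuous function $g$ on $[0,\infty)$ that is affine between consecutive knots and satisfies
\[
g(0)=1,\qquad g(k+\kappa)=\tfrac12 g(k)\quad(k=1,2,\dots).
\]
\begin{enumerate}[label=(\alph*)]
\item It is positive, decreasing, and convex, and $g(v)\le Ce^{-cv}$. On $[0,1+\kappa]$ it equals $1-v/(1+2\kappa)$. If $\beta\ge1/2$, then $g(k)=2(1-\beta)^k/(2-\beta)$ for all integers $k\ge1$.
\item Let $\Lambda\ge0$, and let $G$ be continuous and convex between consecutive knots. If $G(0)\le\Lambda$ and $G(k+\kappa)\le G(k)/2$ for $k=1,\dots,K$, then $G\le\Lambda g$ on $[0,K+\kappa]$.
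\end{enumerate}
\end{lemma}

\begin{definition}[Adaptive rate]
When $N>n^{2\kappa}$, put $\Lambda=\log(N/n^{2\kappa})$ and $M(v)=n^{2\kappa}e^{\Lambda g(v)}$. For $1\le t\le N$, let $T=\min\{t^2,N\}$ and
\[
\psi(t)=
\begin{cases}
\dfrac Tt\,(nT)^{-1/(2-\beta)}, & T\le n^{2\kappa},\\[1em]
\dfrac1n\min\Big\{1,\ \displaystyle\min_{1\le k\le n}\big(\sqrt{M(k)}/t\big)^{1/k}\Big\}, & T>n^{2\kappa},
\end{cases}
\]
where $k$ ranges over integers. The rate of a profile is
\[
r(\boldsymbol\rho)=\min\Big\{n_D^{-1/(2-\beta)},\ \min_{t=1,\dots,N}\psi(t)^{1/\rho_t}\Big\},
\]
with the first term omitted if $n_D=0$.
\end{definition}

\begin{theorem}[Optimal adaptive rate]
\label{thm:main}
There is a learner $\hat h$, depending only on $\cH$ and the data, such that for all $\beta\in(0,1)$, $B\ge2$, $n\ge2$, $N\ge1$, $n_D\ge0$, and all profiles $\boldsymbol\rho$,
\[
\frac{c\,r(\boldsymbol\rho)}{\log^3(eN)}
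\;\le\;\cR(\boldsymbol\rho)
\;\le\;\sup_{\cM(\boldsymbol\rho)}\E\,\cE_D(\hat h)
\;\le\;C\,(d\log\bar n)^6\,r(\boldsymbol\rho).
\]
\end{theorem}

\begin{lemma}[Shape of the rate]
\label{lem:shape}
On $[1,N]$, the function $\psi(t)$ is nonincreasing and $t\psi(t)$ is nondecreasing. Moreover, $1/(nN)\le\psi\le1$, and $\psi(t)=(N/t)(nN)^{-1/(2-\beta)}$ whenever $t\ge\sqrt N$.
\end{lemma}

\begin{remark}[Interpretation]
With $t$ relevant sources and no target data, the rate is $\psi(t)$. There are three regimes:
\begin{itemize}
\item for $t\le\min\{\sqrt N,n^\kappa\}$, it is $(nt^\beta)^{-1/(2-\beta)}$, the oracle rate for $t^\beta$ sources;
\item for $t\ge\sqrt N$, it is the rate guaranteed by pooling all the data;
\item for $n^\kappa<t<\sqrt N$, it is a minimum of power laws indexed by $k$.
\end{itemize}
For example, $\beta=1/2$ and $N=n^8$ give the following rates.
\begin{center}
\begin{tabular}{lcccccc}
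\toprule
Relevant sources $t$ & $1$ & $n$ & $n^2$ & $n^3$ & $n^4$ & $n^8$\\
\midrule
Oracle & $n^{-2/3}$ & $n^{-4/3}$ & $n^{-2}$ & $n^{-8/3}$ & $n^{-10/3}$ & $n^{-6}$\\
Optimal adaptive & $n^{-2/3}$ & $n^{-1}$ & $n^{-19/16}$ & $n^{-3/2}$ & $n^{-2}$ & $n^{-6}$\\
Pooling guarantee & $1$ & $1$ & $1$ & $n^{-1}$ & $n^{-2}$ & $n^{-6}$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\subsection{Proof intuition}

\paragraph{Step 1: Coverage certifies strength.}
The Bernstein condition says that $s\ge cp^\kappa$. Coverage can be estimated without labels, so it is natural to group sources by the number of observed disagreements between two candidates.

\paragraph{Step 2: Each group sets a square-root constraint.}
Suppose that source $i$ expects $x_i=np_i\le1$ disagreements and has strength $p_i^\kappa$. Let $\Phi(v)=\sum_i x_i^v$. Roughly $\Phi(k)$ sources show $k$ disagreements, and their total strength is roughly $n^{-\kappa}\Phi(k+\kappa)$. This group is uninformative if $n^{-\kappa}\Phi(k+\kappa)\le\sqrt{\Phi(k)}$. By Lemma~\ref{lem:g}, the largest log-convex solution with $\Phi(0)=N$ is $M$, which satisfies
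\begin{equation}
\label{eq:M}
n^{-\kappa}M(k+\kappa)=\sqrt{M(k)}\qquad(k=1,2,\dots).
\end{equation}

\paragraph{Step 3: Relevant sources hide in the fluctuations.}
Adding $t$ noiseless sources with excess risk $\varepsilon\le1/n$ adds about $t(n\varepsilon)^k$ to the strength of group $k$. They go unnoticed if this is at most $\sqrt{M(k)}$ for every $k$, which is the second case of $\psi$.

\medskip
We now give the proofs. Both use the integer $K=\min\{n,\,2+\lceil\log N\rceil\}$.

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}

Since $|\cH|\ge3$, two members $h_+,h_-$ agree at some point $\omega_0$ and disagree at some point $\omega_1$. Name them so that $h_\sigma(\omega_1)=\sigma$. A \emph{type} is a pair $(p,s)$ with $0<p\le1/2$ and $p^\kappa\le s\le1$, and its \emph{gap} is $ps$. Under the law $P^\sigma_{p,s}$, with probability $p$ the example is $\omega_1$ and its label has mean $\sigma s$. Otherwise the example is $\omega_0$, with label $h_+(\omega_0)$.

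The classifier $h_\sigma$ is Bayes optimal for this law. A classifier that errs only at $\omega_1$ has excess risk $ps$ and coverage $p\le(ps)^\beta$. One that errs at $\omega_0$ has excess risk at least $1/2$. As $B\ge2$, Assumption~\ref{as:bern} holds. For the same reason, a source of gap $e$ has exponent $\rho$ for a target of gap $\varepsilon$ and the same sign whenever $\varepsilon\le e^{1/\rho}$.

Let $\nu$ be a finitely supported measure on types, with total mass $|\nu|$. Define
\[
Q^\sigma_\nu=\int (P^\sigma_{p,s})^{\otimes n}\,d\nu,\qquad
\cI(\nu)=H^2(Q_\nu^+,Q_\nu^-),\qquad H^2(Q,Q')=\sum\big(\sqrt Q-\sqrt{Q'}\big)^2 .
\]
The map $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex and homogeneous of degree one, so $\cI$ is homogeneous and subadditive. For probability measures we use the standard facts that $\mathrm{TV}\le H$, that $H^2\le\chi^2$, and that $H^2$ is subadditive over products.

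\begin{lemma}[Equal coverage]
\label{lem:equal}
If all types in $\nu$ have the same $p$ and satisfy $nps^2\le1$, then
\[
\cI(\nu)\le \frac{8np}{|\nu|}\Big(\int s\,d\nu\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $R$ be the law of $n$ examples with coverage $p$ and strength $0$. Draw $s,s'$ independently from $\nu/|\nu|$. Since $e^v-1\le2v$ on $[0,1]$,
\[
\chi^2\big(Q^\sigma_\nu/|\nu|\,\big\|\,R\big)=\E(1+pss')^n-1\le2np(\E s)^2 .
\]
Apply the triangle inequality for $H$ through $R$, and multiply by $|\nu|$.
\end{proof}

\begin{lemma}[The cascade]
\label{lem:cascade}
Let $N>n^{2\kappa}$, $0<y\le n$, and $0<w\le N$. Suppose that $wy^k\le\sqrt{M(k)}$ for $k=1,\dots,n$. Then there is a measure $\nu$ with $|\nu|\le(K+2)N$ and $\cI(\nu)\le CK^2$ that consists of mass $w$ on the type $(y/(2n),1)$, together with types of gap at least $c(nN)^{-1/(2-\beta)}$.
\end{lemma}

\begin{proof}
Write $x=2np$ for any type. Consider $K+1$ lines $v\mapsto b-av$: the first $K$ affine pieces of $g$, and the zero function. Each lies below $g$ and has $0\le a\le1/(1+2\kappa)$. For each line, introduce a \emph{decoy} type with
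\[
x=e^{-\Lambda a},\qquad s=p^\kappa,\qquad\text{and mass}\quad \mu=n^{2\kappa}e^{\Lambda b}.
\]
Let $\nu$ consist of the decoys and the prescribed mass $w$. Every decoy has $\frac12(nN)^{-1/(1+2\kappa)}\le p\le1/(2n)$, which gives the claim about gaps. It also satisfies $\mu x^v\le M(v)$ for all $v\ge0$. In particular $\mu\le N$, and by~\eqref{eq:M},
\begin{equation}
\label{eq:signal}
\int x^ks\,d\nu\le(K+1)n^{-\kappa}M(k+\kappa)+wy^k\le(K+2)\sqrt{M(k)}\qquad(1\le k\le n).
\end{equation}
For each such $k$, some decoy has $\mu x^k\ge cM(k)$. If $k\le K$, take the piece of $g$ that contains $k$. If $K<k\le n$, then $K\ge\log N\ge\Lambda$, so $\Lambda g(k)\le Kg(K)\le C$ and the zero line serves.

Fix a sample in which $\omega_1$ occurs at $k$ given positions, with labels $\xi_1,\dots,\xi_k$. Its probability under $(P^\sigma_{p,s})^{\otimes n}$ is
\[
\Big(\frac{x}{4n}\Big)^k(1-p)^{n-k}\,\pi_\sigma,\qquad \pi_\sigma=\prod_{l=1}^k(1+\sigma s\xi_l).
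\]
The sample with $k=0$ contributes nothing to $\cI(\nu)$. For $k\ge1$, expanding the products gives $|\pi_+-\pi_-|\le2^ks$. For a decoy we also have $(1-p)^{n-k}\ge1/2$ and $\pi_++\pi_-\ge2(1-s^2)^{k/2}\ge2\theta^k$, where $\theta=\sqrt{1-4^{-\kappa}}$. Hence, at this sample, \eqref{eq:signal} gives
\[
|Q^+_\nu-Q^-_\nu|\le(4n)^{-k}2^k(K+2)\sqrt{M(k)},\qquad
Q^+_\nu+Q^-_\nu\ge c\,(4n)^{-k}\theta^kM(k).
\]
There are at most $(2n)^k/k!$ such samples, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$. Therefore
\[
\cI(\nu)\le C(K+2)^2\sum_{k\ge1}\frac{(2/\theta)^k}{k!}\le CK^2. \qedhere
\]
\end{proof}

If $|\nu|\le N$, the \emph{completion} of $\nu$ is obtained by adding mass $N-|\nu|$ on the type $(p,p^\kappa)$ with $p=10^{-3}(nN)^{-1/(1+2\kappa)}$. This type has gap $c(nN)^{-1/(2-\beta)}$. By Lemma~\ref{lem:equal}, completion increases $\cI$ by at most $0.008$.

\begin{lemma}[Reduction to testing]
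\label{lem:test}
There is $c_0=c_0(\beta)\in(0,1/2]$ with the following property. Let $|\nu|\le N$, $\cI(\nu)\le0.002$, and $0<\varepsilon\le c_0\min\{1,n_D^{-1/(2-\beta)}\}$. Draw $N$ independent types from the normalized completion of $\nu$, and let $e_{(1)}\ge\dots\ge e_{(N)}$ be their gaps. If with probability at least $0.98$ we have $e_{(t)}^{1/\rho_t}\ge\varepsilon$ for all $t$, then $\cR(\boldsymbol\rho)\ge0.4\,\varepsilon$.
\end{lemma}

\begin{proof}
Draw a uniform sign $\sigma$ independently of the types. Give the sources the drawn types and the target the type $(\varepsilon^\beta,\varepsilon^{1-\beta})$, all with sign $\sigma$. Choose $c_0$ so that $\varepsilon^\beta\le1/2$ and $8n_D\varepsilon^{2-\beta}\le0.01$.

Average over the types and compare the laws of the data under the two signs. The sources contribute at most $0.01$ to $H^2$. By Lemma~\ref{lem:equal} with $n_D$ in place of $n$, so does the target. The total variation distance is thus below $0.15$, and every learner has $\hat h(\omega_1)\ne\sigma$ with probability at least $0.425$. With probability at least $0.4$, this error occurs and the network belongs to $\cM(\boldsymbol\rho)$. The error costs at least $\varepsilon$, and excess risks in these networks are nonnegative.
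\end{proof}

\begin{proof}[Proof of the lower bound]
We first construct, for each $t\in[1,N]$, a measure $\nu_t$ such that
\begin{enumerate}[label=(\roman*)]
\item $|\nu_t|\le(K+2)N$ and $\cI(\nu_t)\le CK^2$;
\item mass at least $t$ has gap at least $c\psi(t)$, and every type has gap at least $c\psi(N)$.
\end{enumerate}
Recall that $\psi(t)\ge\psi(N)=(nN)^{-1/(2-\beta)}$. If $T>n^{2\kappa}$, apply Lemma~\ref{lem:cascade} with $w=t$ and $y=n\psi(t)$. If $T\le n^{2\kappa}$, set
\[
p=\tfrac12(nT)^{-1/(1+2\kappa)},\qquad s_0=p^\kappa,\qquad s_1=s_0T/t,
\]
and put mass $T$ on $(p,s_0)$ and mass $t$ on $(p,s_1)$. Since $t\le T\le t^2$,
\[
s_0\le s_1\le s_0\sqrt T\le\big(\sqrt T/n^\kappa\big)^{1/(1+2\kappa)}\le1,
\qquad nps_1^2\le nTp^{1+2\kappa}\le1 .
\]
Lemma~\ref{lem:equal} gives $\cI(\nu_t)\le32$. The gaps are $ps_1=2^{-1/\beta}\psi(t)$ and $ps_0\ge2^{-1/\beta}\psi(N)$, as required.

Now let $\nu=W^{-1}\sum_t\nu_t$, where $t$ ranges over the powers of two in $[1,N]$ and $W=C\log^3(eN)$. For $C$ large, $|\nu|\le N$ and $\cI(\nu)\le0.002$. Draw types as in Lemma~\ref{lem:test}, and fix an integer $t\le N$.

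If $64Wt\le N$, choose a power of two $t'\in[32Wt,64Wt]$. The number of sources with gap at least $c\psi(t')$ is binomial with mean at least $32t$. By Chernoff's bound it is at least $t$, except with probability $e^{-4t}$. Lemma~\ref{lem:shape} gives $\psi(t')\ge\psi(t)/(64W)$. If instead $64Wt>N$, then every source has gap at least $c\psi(N)\ge c\psi(t)/(64W)$.

Since $\sum_{t\ge1}e^{-4t}<0.02$, with probability at least $0.98$ we have $e_{(t)}\ge c\psi(t)/W$ for all $t$. As $\rho_t\ge1$, Lemma~\ref{lem:test} applies with $\varepsilon=c\,r(\boldsymbol\rho)/W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}

We need the following form of the Vapnik--Chervonenkis relative deviation bound.

\begin{lemma}[Relative deviations]
\label{lem:dev}
Let $Z_1,\dots,Z_J$ be independent and let $u\ge1$. Let $\mathcal F$ be a class of tuples $f=(f_1,\dots,f_J)$ of $[-1,1]$-valued functions. Suppose that for any two realizations $z,z'$, the array $(f_j(z_j),f_j(z_j'))_j$ takes at most $e^u$ values as $f$ varies. Put $S=\sum_jf_j(Z_j)$, $\hat V=\sum_j|f_j(Z_j)|$, and $V=\E\hat V$. With probability at least $1-8e^{-u}$, every $f\in\mathcal F$ satisfies
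\[
|S-\E S|\le8\sqrt{u(V+\hat V)},\qquad \hat V\le2V+72u,\qquad V\le2\hat V+72u .
\]
\end{lemma}

\paragraph{The learner.}
Let $\Gamma=(2\bar n+1)^d$, $u=6\log\Gamma$, and $m=\lfloor n/K\rfloor$. By Sauer's lemma, $\cH$ has at most $\Gamma$ patterns on $2\bar n$ points. Take $K$ disjoint blocks of $m$ examples from each source. The first $K-1$ are \emph{screening} blocks and the last is the \emph{test} block. The \emph{pools} are the singletons $\{i\}$ and the sets
\[
I(h,h',k,q)=\{i:\ h\ne h'\text{ on at least $q$ examples in each of the first $k$ blocks of source $i$}\},
\]
for $h,h'\in\cH$ and integers $0\le k<K$, $1\le q\le m$. The value $k=0$ gives the full pool. The test sample of a pool is the union of the test blocks of its sources. The target sample is one more test sample.

On a test sample, let $\hat\Delta(h,h')$ be the number of errors of $h$ minus that of $h'$, and let $\hat V(h,h')$ be the number of disagreements. Say that $h\in\cH$ \emph{survives} if
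\[
\hat\Delta(h,h')\le8\sqrt{u\big(3\hat V(h,h')+72u\big)}
\]
for every $h'\in\cH$ and every test sample. The learner returns any survivor, or any member of $\cH$ if there is none.

\paragraph{Notation.}
For $h\in\cH$, let
\[
x_i=mP_i(h\ne h^\star),\qquad y_i=m\,\cE_{P_i}(h),\qquad z_i=1-(1-x_i/m)^m .
\]
Write $E_I=\sum_{i\in I}y_i$, $V_I=\sum_{i\in I}x_i$, $I_k=I(h,h^\star,k,1)$, and $U=576u$. Source $i$ lies in $I_k$ with probability $z_i^k$, where $0^0=1$. By Assumption~\ref{as:bern} and elementary estimates,
\begin{equation}
\label{eq:basic}
c\,x_i(x_i/m)^\kappa\le y_i\le x_i,\qquad \tfrac12(x_i\wedge1)\le z_i\le x_i\wedge1 .
\end{equation}

\paragraph{Three uniform events.}
First, condition on the screening blocks. They determine at most $\Gamma^2n+N+1\le\Gamma^3$ test samples. On each, apply Lemma~\ref{lem:dev} to the loss of $h$ minus the loss of $h^\star$, whose absolute value is $\1\{h\ne h^\star\}$. These differences have nonnegative means, so $h^\star$ survives. Comparing any survivor $h$ with $h^\star$ gives
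\begin{equation}
\label{eq:pool}
E_I\le C\sqrt{uV_I}+Cu\qquad\text{for every pool }I.
\end{equation}
The same inequality on the target sample, together with Assumption~\ref{as:bern}, gives
\begin{equation}
\label{eq:target}
\cE_D(h)\le Cu\,n_D^{-1/(2-\beta)}\qquad\text{if }n_D\ge1.
\end{equation}

Second, let $\hat x_i$ count the disagreements of $h$ and $h^\star$ in the first block of source $i$. Apply Lemma~\ref{lem:dev} to the class indexed by $(h,i)$, which has at most $N\Gamma$ patterns. For all $h$ and $i$,
\begin{equation}
\label{eq:count}
\hat x_i\le2x_i+72u,\qquad x_i\le2\hat x_i+72u .
\end{equation}

Third, for all $h$, all $0\le k<K$, and both weight vectors $w_i=x_i\wedge U$ and $w_i=y_i\wedge U$,
\begin{equation}
\label{eq:screen}
\sum_{i\in I_k}w_i\le2\sum_iw_iz_i^k+Cu^2,\qquad
\sum_iw_iz_i^k\le2\sum_{i\in I_k}w_i+Cu^2 .
\end{equation}
To see this, recall that a class of VC dimension $d$ has an $\eta$-net of size at most $e(d+1)(2e/\eta)^d$ for the disagreement metric of any probability measure~\cite{haussler}. Take the measure $N^{-1}\sum_iP_i$ and $\eta=1/(nN)$. The net has at most $\Gamma^3$ elements. If $\tilde h$ is a nearest net element to $h$, then $\sum_i|w_i(h)-w_i(\tilde h)|\le1$. Apply Lemma~\ref{lem:dev} with $Z_i$ the screening data of source $i$ and
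\[
f_i=U^{-1}w_i(\tilde h)\,\1\{i\in I(h,h^\star,k,1)\}.
\]
This class has at most $2K\Gamma^4\le\Gamma^5$ patterns. Replacing $w_i(\tilde h)$ by $w_i(h)$ changes each sum by at most $1$, which proves~\eqref{eq:screen}.

The total failure probability is at most $8(\Gamma^3+2)\Gamma^{-6}\le1/\bar n$. Assume from now on that all three events hold. Fix a survivor $h$ and an integer $t\le N$, and let $y$ be the $t$-th largest of the $y_i$. We will prove that
\begin{equation}
\label{eq:goal}
y\le Cu^5\,n\psi(t).
\end{equation}

\paragraph{The full pool.}
For the full pool, Assumption~\ref{as:bern} and concavity give $V_I\le B(mN)^{1-\beta}E_I^\beta$. Solving~\eqref{eq:pool} yields
\[
ty\le E_I\le Cu\,(nN)^{(1-\beta)/(2-\beta)} .
\]
By Lemma~\ref{lem:shape}, this proves~\eqref{eq:goal} when $t\ge\sqrt N$.

\paragraph{Sources of high coverage.}
For every $x\ge U$,
\begin{equation}
\label{eq:heavy}
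\sum_{i:\,x_i\ge x}y_i\le Cu\,(n/x)^\kappa,\qquad
\sum_{i:\,x_i\ge x}x_i\le Cu\,(n/x)^{2\kappa}.
\end{equation}
Indeed, the sums are empty if $x>m$. Otherwise let $I=I(h,h^\star,1,\lceil x/4\rceil)$. By~\eqref{eq:count}, this pool contains every source with $x_i\ge x$ and only sources with $x_i\ge x/16$. Then~\eqref{eq:basic} gives $V_I\le C(m/x)^\kappa E_I$. Substituting into~\eqref{eq:pool} gives $E_I\le Cu(m/x)^\kappa$, and both claims follow.

Suppose that $y\ge C_1u$ for a sufficiently large constant $C_1$. By~\eqref{eq:pool} for singletons, each source with $y_i\ge y$ has $x_i\ge cy^2/u\ge U$. There are at least $t$ such sources, so~\eqref{eq:heavy} gives $ty\le Cu(nu/y^2)^\kappa$. Hence, whether or not $y\ge C_1u$,
\begin{equation}
\label{eq:few}
y\le Cu\max\big\{1,\ (n^\kappa/t)^{1/(1+2\kappa)}\big\}.
\end{equation}
When $t\le\min\{\sqrt N,n^\kappa\}$, the maximum equals $n\psi(t)$, and~\eqref{eq:goal} follows.

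\paragraph{Sources of low coverage.}
It remains to treat $n^\kappa<t<\sqrt N$. Let $\Phi(v)=\sum_{i:\,z_i>0}z_i^v$ and fix an integer $1\le k\le K$. Since $x_i\wedge U\le2Uz_i$, inequality~\eqref{eq:screen} and inequality~\eqref{eq:heavy} at $x=U$ give
\[
V_{I_{k-1}}\le\sum_{i\in I_{k-1}}(x_i\wedge U)+\sum_{i:\,x_i\ge U}x_i\le Cu^2\big(\Phi(k)+n^{2\kappa}\big).
\]
Using~\eqref{eq:screen} again, and then~\eqref{eq:pool},
\begin{equation}
\label{eq:level}
\sum_i(y_i\wedge U)z_i^{k-1}\le2E_{I_{k-1}}+Cu^2\le Cu^2\sqrt{\Phi(k)+n^{2\kappa}} .
\end{equation}
By~\eqref{eq:basic}, $y_i\wedge U\ge c\,n^{-\kappa}z_i^{1+\kappa}$, so the left side is at least $c\,n^{-\kappa}\Phi(k+\kappa)$. Consequently, for some $L=Cu^2\ge2$ that does not depend on $k$,
\[
1+n^{-2\kappa}\Phi(k+\kappa)\le L\sqrt{1+n^{-2\kappa}\Phi(k)} .
\]
The function $G(v)=\log(1+n^{-2\kappa}\Phi(v))-2\log L$ is convex, because the logarithm of a sum of exponentials is convex. It satisfies $G(0)\le\Lambda$ and $G(k+\kappa)\le G(k)/2$ for $1\le k\le K$. Lemma~\ref{lem:g}(b) therefore gives
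\[
\Phi(k)+n^{2\kappa}\le L^2M(k)\qquad(1\le k\le K).
\]
Each source with $y_i\ge y$ has $z_i\ge(y\wedge1)/2$. Keeping $t$ such sources in~\eqref{eq:level} gives
\[
t\Big(\frac{y\wedge1}2\Big)^k\le Cu^4\sqrt{M(k)} .
\]
Since $t>n^\kappa$, \eqref{eq:few} gives $y\le Cu$, and hence $y\le Cu\,(y\wedge1)$. Thus
\[
y\le Cu^5\min\Big\{1,\ \min_{1\le k\le K}\big(\sqrt{M(k)}/t\big)^{1/k}\Big\}.
\]
The indices $K<k\le n$ lower this minimum by at most a constant factor. If there are any, then $K\ge\Lambda$, and
\[
\big(\sqrt{M(k)}/t\big)^{1/k}\ge(n^\kappa/t)^{1/K}\ge e^{-1/2}\big(\sqrt{M(K)}/t\big)^{1/K}.
\]
This completes the proof of~\eqref{eq:goal}.

\paragraph{From the sources to the target.}
We have $n/m\le2K\le Cu$, so the $t$-th largest source excess risk of $h$ is at most $Cu^6\psi(t)$. Among the $t$ sources with exponents $\rho_1,\dots,\rho_t$, at least one has excess risk no larger than this. Excess risks are at most $1$ and $\rho_t\ge1$, so
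\[
\cE_D(h)\le B\big(Cu^6\psi(t)\big)^{1/\rho_t}\le Cu^6\psi(t)^{1/\rho_t}.
\]
This holds for every $t$. With~\eqref{eq:target}, it gives $\cE_D(\hat h)\le Cu^6r(\boldsymbol\rho)$ on the three events. Their complement contributes at most $1/\bar n\le r(\boldsymbol\rho)$ to the expectation. Since $u\le Cd\log\bar n$, the theorem follows. \qed

\subsection{A corollary on the price of adaptation}

\begin{corollary}[Large sources do not restore adaptation]
\label{cor:price}
Let $n_D=0$ and $t=\lceil\sqrt N\rceil$. For every $n\ge2$,
\[
\cR(\boldsymbol\rho^{(t)})\ \ge\ \frac{c\,N^{(1-\beta)/(4-2\beta)}}{\log^3(eN)}\cdot(nt)^{-1/(2-\beta)} .
\]
If $N\le n^{2\kappa}$, then for every $t$ the ratio of $\psi(t)$ to the oracle rate $(nt)^{-1/(2-\beta)}$ is at most $N^{(1-\beta)/(4-2\beta)}$.
\end{corollary}

\begin{proof}
If $t\ge\sqrt N$ or $N\le n^{2\kappa}$, the ratio equals $(T/t)^{(1-\beta)/(2-\beta)}$. Now $T/t=\min\{t,N/t\}$ is at most $\sqrt N$, and is at least $\sqrt N/2$ when $t=\lceil\sqrt N\rceil$. Apply Theorem~\ref{thm:main}.
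\end{proof}

\section{Sources of Fixed Size}
\label{sec:small}

The no-free-lunch theorem of~\cite{hk22} says more than that the oracle rate is missed. It says that the sources can give no improvement over the target sample. The cascade yields this conclusion for every $n$, with no logarithmic loss, and Theorem~\ref{thm:main} shows where it ends.

\begin{proposition}[Sharp no-free-lunch threshold]
\label{prop:nfl}
For every $n\ge2$ there are $c_n,C_n>0$, depending on $n$, $\beta$, and $B$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $1\le t\le c_nN^{g(n)/2}$, then $\cR(\boldsymbol\rho^{(t)})\ge c\min\{1,n_D^{-1/(2-\beta)}\}$.
\item If $\eta>0$ and $N^{g(n)/2+\eta}\le t\le N$, then $\cR(\boldsymbol\rho^{(t)})\le C_n(d\log(eN))^6N^{-\eta/n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $c_n$ small, the hypothesis forces $N>n^{2\kappa}$. Since $M$ is decreasing, Lemma~\ref{lem:cascade} applies with $y=n$ and $w=n^{-n}\sqrt{M(n)}\ge n^{-n}N^{g(n)/2}$. Divide the resulting measure by $W=Cn^2$. As $K\le n$, it then has mass at most $N$ and $\cI\le0.002$. For $c_n$ small, it puts mass at least $32t$ on the type $(1/2,1)$. By Chernoff's bound, at least $t$ sources have gap $1/2$ with probability at least $1-e^{-4}>0.98$. Apply Lemma~\ref{lem:test} with $\varepsilon=c_0\min\{1,n_D^{-1/(2-\beta)}\}$.

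(b) The hypothesis implies $N^{-\eta/n}\ge N^{-1/n}$, so bounded values of $N$ are absorbed into $C_n$. For larger $N$ we have $T\ge N^{g(n)}>n^{2\kappa}$, and the index $k=n$ gives $\psi(t)\le C_nN^{-\eta/n}$. Discard the target sample and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Where the earlier restriction comes from]
A construction with a single kind of noisy source corresponds to the first piece of $g$, the line $1-v/(1+2\kappa)$. This line is positive at $v=n$ exactly when $n<2/\beta-1$, the condition in~\cite{hk22}. The later decoys keep $g$ positive everywhere.
\end{remark}

\section{Implications}
\label{sec:implications}

\subsection{Implication 1: Knowing source quality has a measurable value}

For $t\le\min\{\sqrt N,n^\kappa\}$, identifying the relevant sources raises the effective sample size from $nt^\beta$ to $nt$. By Corollary~\ref{cor:price}, collecting more data per source does not remove the worst-case relative loss. This supports, in a different model, the case made in~\cite{dhama} for investing in the information environment.

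\subsection{Implication 2: Pooling suffices above the square root}

Once at least $\sqrt N$ sources are relevant, the optimal rate equals the pooling guarantee. In this range no selection or reweighting scheme improves the worst case by more than logarithmic factors.

\subsection{Implication 3: Sources should be screened separately for each comparison}

A source may have high coverage for one pair of classifiers and almost none for another. The optimal learner therefore never estimates a global ranking. It forms its pools from unlabeled disagreements, pair by pair, and uses labels only to test candidates on those pools.

\section{Discussion}

The index of coverage times squared strength describes a single source correctly. For a network, it must be evaluated on groups of sources that the learner cannot tell apart. Both halves of the proof compute this grouped index, and both arrive at the recursion~\eqref{eq:M}.

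\subsection{What the theorem does and does not claim}

The bounds match up to logarithmic factors for a fixed VC dimension. We have not optimized the powers of the logarithms or the dependence on $d$. The sources have a common sample size and transfer exponents of at least $1$, while the target sample size is arbitrary. The learner searches over $\cH$, and we make no claim of computational efficiency.

\section{Conclusion}
\label{sec:conclusion}

We determined the optimal rate of multitask classification when the ranking of equally sized sources is unknown. The hardest networks contain layers of weak sources, each concealing the next, and screening by repeated disagreement does as well against them as any method can. Up to logarithmic factors, ignorance of the noise exponent and of the values of the transfer exponents costs nothing. The whole price of adaptation comes from not knowing which source is which.

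\appendix

\section{Appendix: Proofs of the Auxiliary Lemmas}

\subsection{The cascade exponent}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Write $\kappa=j+\phi$ with $j\ge0$ an integer and $0<\phi\le1$. Set $a_k=1/(1+2\kappa)$ for $k\le0$, and define $a_k$ for $k\ge1$ by
\[
2a_k=\phi\,a_{k-j-1}+(1-\phi)\,a_{k-j}.
\]
If $j=0$, this reads $a_k=(1-\beta)a_{k-1}$. If $j\ge1$, then $a_1=a_0/2$ and the right side involves only earlier terms. In both cases, induction shows that the sequence is positive and nonincreasing.

Let $g(0)=1$. Give $g$ slope $-a_0$ on $[0,1+\kappa]$ and slope $-a_k$ on $[k+\kappa,k+1+\kappa]$ for $k\ge1$. Then $g$ is convex and strictly decreasing, and $g(1+\kappa)=\kappa/(1+2\kappa)=g(1)/2$. The recursion says that $2a_k=g(k)-g(k+1)$, so $g(k+\kappa)=g(k)/2$ for all $k\ge1$ by induction. From $g(k)/2=g(k+\kappa)<g(k)$ we get $g>0$. From $g(k+\lceil\kappa\rceil)\le g(k)/2$ we get exponential decay. If $\beta\ge1/2$, then $j=0$ and $g(k)=2\sum_{l\ge k}a_l=2(1-\beta)^k/(2-\beta)$. This proves existence and (a).

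For (b), the function $F=G-\Lambda g$ is convex between consecutive knots, so its maximum $\mu$ over $[0,K+\kappa]$ is attained at a knot. If $\mu>0$, that knot is $k+\kappa$ for some $1\le k\le K$, because $F(0)\le0$. Then $\mu=F(k+\kappa)\le F(k)/2\le\mu/2$, a contradiction. The same argument, applied to the difference of two solutions in either order, proves uniqueness.
\end{proof}

\subsection{The shape of the rate}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Within each case of its definition, $\psi$ is continuous and is piecewise a constant times a power of $t$ with exponent in $[-1,0]$. The two cases meet only when $N>n^{2\kappa}$, at $t=n^\kappa$, where both expressions equal $1/n$. This proves the two monotonicity claims. The bounds on $\psi$ follow from $\psi(1)=n^{-1/(2-\beta)}$.

Let $t\ge\sqrt N$. If $N\le n^{2\kappa}$, the stated formula is the definition. Otherwise,
\[
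\frac1k\log\frac{\sqrt{M(k)}}t=\frac\Lambda2\cdot\frac{g(k)-g(0)}k+\frac1k\log\frac{\sqrt N}t .
\]
Both terms are nonpositive and nondecreasing in $k$, the first by convexity. The minimum is therefore at $k=1$, where $\sqrt{M(1)}=(nN)^{(1-\beta)/(2-\beta)}$.
\end{proof}

\subsection{Relative deviations}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $Z'$ be an independent copy of the sample, with corresponding sums $S'$ and $\hat V'$. Suppose that some $f$ violates the first inequality on $Z$, and fix such an $f$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$ we have both $|S'-\E S|\le2\sqrt V$ and $\hat V'\le4V$. In that case,
\[
|S-S'|>6\sqrt{u(V+\hat V)}\ge\sqrt{8u(\hat V+\hat V')}\ge\Big(4u\sum_j\big(f_j(Z_j)-f_j(Z_j')\big)^2\Big)^{1/2}.
\]
Independent random swaps of $Z_j$ and $Z'_j$ preserve the joint law. Given the two samples, Hoeffding's inequality shows that for each pattern, $|S-S'|$ exceeds the last expression with probability at most $2e^{-2u}$ over the swaps. There are at most $e^u$ patterns, so the first inequality fails with probability at most $4e^{-u}$.

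The same argument applies to the tuples $(|f_j|)_j$. Outside another event of probability at most $4e^{-u}$, it gives
\[
|\hat V-V|\le8\sqrt{u(V+\hat V)}\le\tfrac13(V+\hat V)+48u .
\]
Rearranging yields the other two inequalities.
\end{proof}

\end{document}
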